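\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Swap}{\mathrm{SwapRegret}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\poly}{\mathrm{poly}}

\title{Two Short Proofs for the Hidden Game Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buzaglo, Golowich and Hazan gave an oracle-efficient learner with external regret $O(\sqrt{T\log N})$ in every game with $N$ actions, and swap regret $O(\sqrt{Tr^3\log r})$ when an unknown set of $r$ actions dominates the others. We give two short, independent proofs that such a learner exists, each with a better swap regret bound. The first lists the whole hidden set after one round, by calling the oracle with Bernoulli noise. The second makes only the kinds of oracle call that the original algorithm makes, and replaces its hierarchy of learners by a single sum of squares.
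\end{abstract}

\section{Introduction}

In a game played in natural language, such as debate \citep{irving}, a player has far too many actions to list, and few of them are worth playing. \citet{bgh} model this by a \emph{hidden game}, in which an unknown set of $r$ out of the $N$ actions always earns more than the rest. They ask for a learner that reaches the actions through an optimization oracle, has low external regret in every game, and has swap regret independent of $N$ in a hidden game.

Their solution grows a set of candidate actions and runs a copy of Hedge for each candidate. One more copy of Hedge mixes the resulting stochastic matrix with a matrix built from Follow-the-Perturbed-Leader (FPL), and the learner plays a fixed point of the mixture. \textit{How much of this construction does the theorem need?} We give two answers, and each is a complete proof.

\begin{itemize}
\item \textbf{Listing the hidden set (Section~\ref{sec:list}).} Sparse noise often raises exactly one hidden action, which the oracle must then return. So the hidden set can be listed after the first round. The learner runs a textbook algorithm on the list, and moves to FPL if the best action in hindsight is ever off the list. There is no growing set and no mixing of learners. This proof uses the fact that the definition of the smooth oracle leaves the noise distribution open.

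\item \textbf{One potential (Section~\ref{sec:potential}).} Suppose that only the calls of the original algorithm are allowed, namely exponential noise and weighted best responses. Regret matching on a growing set, with one extra counter for the regret to FPL, is then enough. A sum of squares grows by at most $2$ per round, and both guarantees are read off from it. No copy of Hedge is used, and the swap regret bound holds with certainty.
\end{itemize}

\begin{theorem}[Theorem~\ref{thm:list} or Corollary~\ref{cor:main}, informal]\label{thm:informal}
There is an algorithm such that, against any adaptive adversary choosing rewards in $[0,1]^N$, with probability at least $1-\delta$,
\[
\Reg = O\bigl(\sqrt{T\log N}\bigr),
\]
and, if the rewards have a hidden set of size $r$,
\[
\Swap = O\bigl(\sqrt{Tr^3}\bigr).
\]
The algorithm is told nothing about the hidden set. Each round takes $\poly(T,\log\frac1\delta)$ time and oracle calls, whatever the value of $N$.
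\end{theorem}

This is Theorem~1.1 of \citet{bgh}, with a factor $\sqrt{\log r}$ removed.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
 & swap regret & oracle noise & built from FPL and \\ \hline
\citet{bgh} & $\sqrt{Tr^3\log r}$ & zero, exponential & growing set, Hedge per action, master Hedge\\
Theorem~\ref{thm:list} & $\sqrt{Tr^2\log r}$ & also Bernoulli & fixed set, one Hedge\\
Corollary~\ref{cor:main} & $\sqrt{Tr^3}$ & zero, exponential & growing set, one sum of squares
\end{tabular}
\caption{The three constructions. All of them play stationary distributions, have external regret $O(\sqrt{T\log N})$, and run in time independent of $N$.}
\end{table}

\subsection{Related Work}

\paragraph{Large games with oracles.}
\citet{chen} studied simultaneous external and internal regret with smooth oracles, a type of oracle that goes back to \citet{agarwal}. The hidden game problem and the theorem reproved here are due to \citet{bgh}, and we know of no later proof. Section~\ref{sec:potential} keeps three of their ideas: growing the support by weighted best responses, observing that these lie in the hidden set, and treating ``move to FPL's proposal'' as a deviation.

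\paragraph{Fixed points and regret matching.}
Running Hedge over deviations and playing a stationary distribution, as in Section~\ref{sec:list}, is a standard method \citep{stoltz,blum,hazankale}. The quadratic potential of Section~\ref{sec:potential} is that of \citet{blackwell}, as applied to internal regret by \citet{foster} and \citet{hart}. \citet{lehrer} and \citet{greenwald} treat weighted and general families of deviations. What we add is a choice of weights and of recorded rounds under which one potential gives both bounds.

\paragraph{Growing supports.}
Enlarging a restricted game by best responses is the double oracle method of \citet{mcmahan}. Its online version \citep{dinh} restarts at each enlargement and adds up external regret over the resulting windows. We use windows in the same way.

\paragraph{Perturbation and isolation.}
The FPL bound is due to \citet{kalai}. Lemma~\ref{lem:list} combines coupon collecting with the familiar device of isolating one element by a random subset, as in \citet{valiant}.

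\section{Preliminaries and Setting}

Fix $N,T\ge2$ and $\delta\in(0,1)$. Write $\Delta_S$ for the distributions on a set $S$, and $u^+=\max\{u,0\}$. In round $t$ the learner picks $x_t\in\Delta_{[N]}$ while the adversary picks a reward vector $\ell_t\in[0,1]^N$. The adversary knows everything about earlier rounds, including the learner's coins. The learner earns $\ell_t^\top x_t$ and may then read entries of $\ell_t$.

\subsection{Hidden sets and regret}

A nonempty set $R\subseteq[N]$, of size $r$, is \emph{hidden} if
\begin{equation}\label{eq:hidden}
\ell_t(i)\ \ge\ \tfrac12\ >\ \ell_t(j)\qquad\text{for all } t,\ i\in R,\ j\notin R.
\end{equation}
This covers the games $A=A_0+\rho A_1$ of \citet{bgh}, where $A_0$ has ones in the rows of $R$ and zeros elsewhere, $A_1\in[0,1]^{N\times N}$, and $0<\rho<1$. Indeed, if the opponent plays $y_t$, then the normalized rewards $\ell_t=\frac12Ay_t$ satisfy \eqref{eq:hidden}. External and swap regret are
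\[
\Reg=\max_{j\in[N]}\sum_{t=1}^T\bigl(\ell_t(j)-\ell_t^\top x_t\bigr),\qquad
\Swap=\max_{\sigma:[N]\to[N]}\sum_{t=1}^T\sum_i x_t(i)\bigl(\ell_t(\sigma(i))-\ell_t(i)\bigr).
\]
Both are subadditive over a partition of the rounds, and a single round contributes at most $1$.

\begin{fact}[Stationary distributions]\label{fact:stat}
For any weights $w:S\times S\to[0,\infty)$ on a nonempty finite set $S$, one can compute in $\poly(|S|)$ arithmetic operations an $x\in\Delta_S$, called \emph{stationary for $w$}, such that
\[
\sum_{i,j\in S}w(i,j)\,x(i)\bigl(\ell(j)-\ell(i)\bigr)=0\qquad\text{for every }\ell.
\]
\end{fact}

\begin{proof}
Scaling $w$ or changing its diagonal does not affect the identity, so assume that $w$ is a stochastic matrix. Find a stationary distribution $x$ of this Markov chain by Gaussian elimination on a closed communicating class. One step of the chain from $x$ leaves the mean of $\ell$ unchanged.
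\end{proof}

\subsection{Oracles}

Given a sum $L$ of past reward vectors, the \emph{smooth oracle} returns an action maximizing $L+\xi$, where $\xi$ is a fresh random vector. Our noise vectors always have i.i.d.\ coordinates. Given a nonnegative combination $L$ of past reward vectors, the \emph{pure oracle} returns an action $\BR(L)$ maximizing $L$, with ties broken arbitrarily. The algorithm of \citet{bgh} uses both. An oracle call, a reward lookup and an arithmetic operation each take unit time.

By \emph{FPL} we mean the following learner. In round $t$ it calls the smooth oracle $m=\lceil\ln\frac1\delta\rceil$ times on $\ell_1+\dots+\ell_{t-1}$, with exponential noise of rate $\eta=\sqrt{(\ln N)/T}$. It plays the empirical distribution of the answers.

\begin{fact}[FPL]\label{fact:fpl}
Over any fixed number $T'\le T$ of rounds, FPL has external regret at most $5\sqrt{T\ln N}$, both in expectation and with probability at least $1-\delta$.
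\end{fact}

This is the bound of \citet{kalai}, which the original proof also uses, combined with Azuma's inequality. Appendix~\ref{app:fpl} gives the standard derivation.

\section{Listing the Hidden Set}\label{sec:list}

Our first proof uses Hedge. With $M$ experts, rewards in $[0,1]$ and learning rate $\sqrt{8(\ln M)/T}$, its regret is at most $\sqrt{(T/2)\ln M}$ on every sequence of at most $T$ rounds \citep[Theorem~2.2]{cbl}.

\begin{algorithm}[h]
\caption{List, learn, and fall back}\label{alg:list}
\begin{algorithmic}[1]
\STATE Play any action in round $1$.
\STATE Call the smooth oracle $n=\lceil eT\ln(T/\delta)\rceil$ times on $\ell_1$, with $\mathrm{Bernoulli}(1/T)$ noise. Let $S$ be the set of answers $i$ with $\ell_1(i)\ge\frac12$.
\STATE Let $\Phi$ be the set of maps $S\to S$ that are constant or move exactly one point.
\FOR{$t=2,\dots,T$, as long as $\BR(\ell_1+\dots+\ell_{t-1})\in S$}
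\STATE Let $\mu_t\in\Delta_\Phi$ be the output of Hedge with expert set $\Phi$.
\STATE Play $x_t\in\Delta_S$ stationary for $w(i,j)=\mu_t\{\phi:\phi(i)=j\}$.
\STATE Give each expert $\phi$ the reward $\sum_i x_t(i)\,\ell_t(\phi(i))$.
\ENDFOR
\STATE Run a fresh copy of FPL on the remaining rounds, if any.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Listing]\label{lem:list}
Fix $\ell_1$ and let $R=\{i:\ell_1(i)\ge\frac12\}$. If $|R|\le T$, then $S=R$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By construction $S\subseteq R$. Fix $i\in R$. In each call, with probability at least $\frac1T(1-\frac1T)^{T-1}\ge\frac1{eT}$, the noise is $1$ at $i$ and $0$ on the rest of $R$. Then $i$ scores at least $\frac32$, the rest of $R$ scores at most $1$, and every other action scores less than $\frac32$. So the oracle returns $i$. The probability that some member of $R$ is never returned is thus at most $Te^{-n/(eT)}\le\delta$.
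\end{proof}

\begin{theorem}\label{thm:list}
Algorithm~\ref{alg:list} takes $\poly(T,\log\frac1\delta)$ time per round. With probability at least $1-2\delta$, it has $\Reg\le6\sqrt{T\ln N}+2$ and, if there is a hidden set of size $r$, also $\Swap\le r\sqrt{T\ln r}+1$.
\end{theorem}

\begin{proof}
The time bound follows from $|\Phi|\le|S|^2\le n^2$. Let $\tau$ be the last round not played by FPL. By Fact~\ref{fact:stat}, Hedge earns exactly $\ell_t^\top x_t$ in each round $2\le t\le\tau$. Hence
\begin{equation}\label{eq:hedge}
\sum_{t=2}^{u}\sum_i x_t(i)\bigl(\ell_t(\phi(i))-\ell_t(i)\bigr)\le\sqrt{T\ln|S|}\qquad\text{for all }\phi\in\Phi,\ u\le\tau.
\end{equation}

\emph{External regret.} If $\tau\ge2$, the loop's test passed in round $\tau$, so $S$ contains a best action for rounds $1,\dots,\tau-1$. Apply \eqref{eq:hedge} to the constant map with this value and $u=\tau-1$, and charge $1$ each for rounds $1$ and $\tau$. The first $\tau$ rounds therefore have regret at most $\sqrt{T\ln N}+2$, which also holds if $\tau=1$. Conditionally on these rounds, Fact~\ref{fact:fpl} bounds the regret on the others, except with probability $\delta$.

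\emph{Swap regret.} The bound is trivial if $r>T$. Otherwise the hidden set is the set $R$ of Lemma~\ref{lem:list}, and $S=R$ except with probability $\delta$. In that case the test always passes by \eqref{eq:hidden}, so $\tau=T$. Also by \eqref{eq:hidden}, it suffices to consider maps $\sigma$ with $\sigma(R)\subseteq R$. The gain of such a map on rounds $2,\dots,T$ is the sum of the gains of at most $r$ maps that move one point. Each of these is bounded by \eqref{eq:hedge}, and round $1$ adds at most $1$.
\end{proof}

\section{External and Swap Regret from One Potential}\label{sec:potential}

The second proof needs no Bernoulli noise and uses nothing from Section~\ref{sec:list}. Let $\calE$ be any learner. It sees the same rewards as we do and proposes $p_t\in\Delta_{[N]}$ at the start of round $t$.

Algorithm~\ref{alg:main} builds sets $S_1\subset S_2\subset\cdots$ with $|S_k|=k$ and plays on the latest one. A round played on $S_k$ either reveals a new action, and is then discarded, or is \emph{recorded} in a set $J_k$, which is initially empty. The play is determined by two kinds of regret on the rounds recorded so far:
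\[
h=\sum_k\sum_{s\in J_k}\ell_s^\top(p_s-x_s),\qquad
G_k(i,j)=\sum_{s\in J_k}x_s(i)\bigl(\ell_s(j)-\ell_s(i)\bigr)\quad(i\in S_k,\ j\in[N]).
\]
Only the entries with $j\in S_k$ are ever computed.

\begin{algorithm}[h]
\caption{Regret matching with proposals}\label{alg:main}
\begin{algorithmic}[1]
\STATE Play $x_1=p_1$. Set $k\gets1$ and $S_1\gets\{\BR(\ell_1)\}$.
\FOR{$t=2,\dots,T$, as long as $k\le\sqrt T$}
\STATE Play $x_t\in\Delta_{S_k}$ stationary for $w(i,j)=h^+p_t(j)+\frac1kG_k(i,j)^+$.
\STATE Observe $\ell_t$. Call an action $j\notin S_k$ a \emph{witness} if\\
\quad(a) $p_t(j)>0$ and $\ell_t(j)>\ell_t^\top x_t$, or\\
\quad(b) $j=\BR\bigl(\sum_{s\in J_k\cup\{t\}}x_s(i)\,\ell_s\bigr)$ for some $i$ with $x_t(i)>0$.
\STATE If there is a witness, add one to $S_k$ to form $S_{k+1}$, and set $k\gets k+1$. Otherwise add $t$ to $J_k$.
\ENDFOR
\STATE Play $x_t=p_t$ in the remaining rounds, if any.
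\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every sequence of rewards and proposals, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le\Reg(\calE)+3\sqrt T,
\]
where $\Reg(\calE)$ is the external regret of $p_1,\dots,p_T$. If there is a hidden set of size $r$, it also satisfies
\[
\Swap\le\sqrt{2Tr^3}+r.
\]
\end{theorem}

Both bounds come from the following estimate.

\begin{lemma}[Potential]\label{lem:potential}
At all times,
\[
\Psi:=(h^+)^2+\sum_k\frac1k\sum_{i,j\in S_k}\bigl(G_k(i,j)^+\bigr)^2\ \le\ 2T.
\]
\end{lemma}

\begin{proof}
The potential starts at $0$ and changes only when a round $t$ is added to some $J_k$. Then $G_k(i,j)$ changes by $g(i,j)=x_t(i)(\ell_t(j)-\ell_t(i))$, and $h$ changes by
\[
a=\sum_{j\in[N]}p_t(j)\bigl(\ell_t(j)-\ell_t^\top x_t\bigr)
\ \le\ \sum_{j\in S_k}p_t(j)\bigl(\ell_t(j)-\ell_t^\top x_t\bigr)
=\sum_{i,j\in S_k}p_t(j)\,g(i,j).
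\]
The inequality holds because the round has no witness of type (a). Since $((u+v)^+)^2\le(u^+)^2+2u^+v+v^2$ for all real $u,v$, the potential increases by at most
\[
2\sum_{i,j\in S_k}w(i,j)\,g(i,j)\;+\;a^2\;+\;\frac1k\sum_{i,j\in S_k}g(i,j)^2 .
\]
The first term is $0$ by Fact~\ref{fact:stat}. The second is at most $1$, and the third is at most $\sum_ix_t(i)^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{External regret.} We have $\Reg-\Reg(\calE)=\sum_t\ell_t^\top(p_t-x_t)$. The recorded rounds contribute $h\le\sqrt{2T}$. At most $\sqrt T$ rounds have a witness, and each contributes at most $1$. In all other rounds $x_t=p_t$.

\emph{Swap regret.} Let $R$ be hidden. We may assume $r\le\sqrt T$, as otherwise the bound exceeds $T$. By \eqref{eq:hidden}, a best response to a nonnegative combination of rewards, with weights not all zero, lies in $R$. So does any action that earns more than a distribution on $R$. By induction, every $S_k$ is contained in $R$. Thus $k\le r$ throughout, the loop runs to the end, and at most $r$ rounds are unrecorded, counting the first. These rounds contribute at most $r$.

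Next, each row $G_k(i,\cdot)$ attains its maximum over $[N]$ at a point of $S_k$. This is true while the row is zero. The row changes only in a recorded round with $x_t(i)>0$. After such a round it differs by a constant from the vector queried in (b), and the oracle's answer was in $S_k$ because there was no witness.

The recorded rounds therefore have swap regret at most
\[
\sum_k\sum_{i\in S_k}\max_{j\in S_k}G_k(i,j)^+ .
\]
This sum has at most $r^2$ terms. As $k\le r$, their squares add up to at most $r\Psi\le2rT$. By Cauchy--Schwarz, the sum is at most $\sqrt{r^2\cdot2rT}$.
\end{proof}

\begin{remark}[Comparison with the original]
Theorem~4.4 of \citet{bgh} is the in-expectation form of their result, phrased for their Algorithm~2. Taking expectations in Theorem~\ref{thm:main} gives both of its conclusions, for every $\calE$ it allows, with our algorithm in place of theirs. The replacement also settles three points that need repair in their arXiv text. Their initial action need not lie in $R$; ours is a best response. They stop querying best responses after round $\log T$, although the analysis needs them in every window; we cap the size of the set instead. Finally, their zero-padded matrix has a zero row at any proposal outside the current set, so the mixture need not have a fixed point; test (a) lets us ignore such proposals.
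\end{remark}

\subsection{Efficient Implementation}

Take $\calE$ to be FPL, so that $p_t$ is supported on at most $m=\lceil\ln\frac1\delta\rceil$ actions. A round then needs $m$ smooth calls, at most $\sqrt T$ best responses, the entries of $\ell_t$ on $S_k$ and on the support of $p_t$, and one stationary distribution on at most $\sqrt T$ states. Theorem~\ref{thm:main} and Fact~\ref{fact:fpl} give the following.

\begin{corollary}\label{cor:main}
With $\calE=\mathrm{FPL}$, Algorithm~\ref{alg:main} takes $\poly(T,\log\frac1\delta)$ time per round. Against any adaptive adversary, its external regret is at most $5\sqrt{T\ln N}+3\sqrt T$, in expectation and with probability at least $1-\delta$. Whenever there is a hidden set of size $r$, its swap regret is at most $\sqrt{2Tr^3}+r$.
\end{corollary}

\begin{remark}[Precision]
It is enough for $x_t\in\Delta_{S_k}$ to satisfy $\|x_t-x\|_1\le1/T$ for some stationary $x$. Each row of $w$ sums to at most $2T$, so $\sum_{i,j}w(i,j)g(i,j)\le2$ in Lemma~\ref{lem:potential}, and $\Psi\le6T$. The plays may thus be rounded to $O(\log T)$ bits per entry, which changes only the constants.
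\end{remark}

\section{Discussion}

If the learner may choose the oracle's noise, the hidden game problem reduces after one round to learning on a known set. If it may not, the hidden actions can be found online, and regret matching pays for their discovery and for the comparison with FPL out of one potential. The second argument never uses the threshold $\frac12$ in \eqref{eq:hidden}. It needs only that, in each round, every action of $R$ earns strictly more than every action outside $R$.

\paragraph{Limitations.}
Neither bound matches the swap regret $O(\sqrt{Tr\log r})$ that \citet{blum} obtain on a known set of $r$ actions. Both proofs, like the original, rely on dominance in every round and count an oracle call as one step. For a language model, a call with Bernoulli noise may be harder to realize than one with exponential noise. In that case Section~\ref{sec:potential} is the relevant proof.

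\appendix

\section{Deferred Analysis of FPL}\label{app:fpl}

\begin{proof}[Proof of Fact~\ref{fact:fpl}]
Let $F(L)=\mathbb E\max_j(L+\xi)(j)$, and let $q(L)$ be the distribution of the maximizer, which is almost surely unique. Take $\ell\in[0,1]^N$. Fix $j$ and all noise coordinates except $\xi(j)$. Then $j$ maximizes $L+\ell+\xi$ exactly when $\xi(j)$ is at least some threshold $\theta$, and it maximizes $L+\xi$ whenever $\xi(j)\ge\theta+1$. For exponential noise, the second event has at least $e^{-\eta}\ge1-\eta$ times the probability of the first. Hence $q(L)\ge(1-\eta)\,q(L+\ell)$ in every coordinate. Evaluating $L+\xi$ at the maximizer of $L+\ell+\xi$ now gives
\[
F(L+\ell)-F(L)\le\ell^\top q(L+\ell)\le\ell^\top q(L)+\eta .
\]
Put $L_t=\ell_1+\dots+\ell_t$ and $q_t=q(L_{t-1})$, and sum over the rounds. We have $F(L)\ge\max_jL(j)$ and $F(0)=\eta^{-1}\sum_{i=1}^N1/i\le(1+\ln N)/\eta$. So every reward sequence satisfies
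\[
\max_jL_{T'}(j)-\sum_{t=1}^{T'}\ell_t^\top q_t\le\eta T+\frac{1+\ln N}{\eta}\le3.5\sqrt{T\ln N}.
\]
Given the earlier rounds and $\ell_t$, the play $p_t$ of FPL is the average of $m$ independent samples from $q_t$. Thus $\sum_t\ell_t^\top(q_t-p_t)$ is a sum of $mT'$ martingale differences, each conditionally confined to an interval of length $1/m$. Its mean is $0$. By the Azuma--Hoeffding inequality, it exceeds $\sqrt T$ with probability at most $e^{-2m}\le\delta$. Since $\sqrt T\le1.5\sqrt{T\ln N}$, both claims follow.
\end{proof}

\end{document}
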